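# A Self-Consistent Mutual Information Bound with Near-Linear Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Song and Ermon proposed three self-consistency tests for mutual information (MI) estimators: independence, data processing and additivity. Every estimator they examined failed at least one. We ask how many samples it takes to pass the tests, and show that it takes quadratically fewer than estimating MI, up to logarithms. By splitting the partition function of MINE, we obtain a variational lower bound on MI that has all three properties exactly, vanishes only under independence, and equals MI for Gaussians. On $k\times k$ alphabets it is the value of a convex program and can be estimated from $O(k\log^4k)$ samples, whereas MI requires order $k^2/\log k$. This is nearly optimal: every self-consistent measure needs $\Omega(k)$ samples. On $k\times m$ alphabets the optimal cost is $k+m$, again up to logarithms.

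## 1 Introduction

Variational estimators of mutual information (MI) are widely used as objectives for representation learning (Belghazi et al., 2018; van den Oord et al., 2018; Poole et al., 2019). Song & Ermon (2020) observed that such an objective need not return the true value of MI, but should behave like it. It should vanish on independent variables, not increase under processing, and add over independent pairs. They turned these requirements into *self-consistency tests*, found that none of the estimators they tried passed all three, and suggested looking for other measures of information.

This raises a quantitative question: **is passing the self-consistency tests statistically easier than estimating MI?** For two variables with $k$ values each, estimating MI to constant accuracy takes $\Theta(k^2/\log k)$ samples (Jiao et al., 2015), while testing independence takes $\Theta(k)$ (Acharya et al., 2015). We know of no earlier self-consistent measure that vanishes only under independence and has been shown to be estimable from $k^{2-\Omega(1)}$ samples.

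We show that self-consistency costs about as much as independence testing. First, we introduce the *split-partition bound* $I_{\mathrm{SP}}\le I$. It is exactly self-consistent, and it is tight on the Gaussian and Cubic benchmarks used by Song and Ermon. Second, we prove that its plug-in estimator reaches constant accuracy on $k\times m$ alphabets from $O((k+m)\log^4(k+m))$ samples, with no assumption on the distribution. Third, we prove that every self-consistent measure needs $\Omega((k+m)/\log(k+m))$ samples.

Two facts drive the upper bound. Additivity comes from a dual description of $I_{\mathrm{SP}}$ by a matrix inequality that is preserved under tensor products. Sample efficiency comes from continuity of $I_{\mathrm{SP}}$ in the cut norm, in which the empirical distribution converges long before most cells of the joint table have been observed.

## 2 Background and Related Work

### 2.1 Notations

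We write $P$ for the law of $(X,Y)$, $\mu$ and $\nu$ for its marginals, $Q=\mu\otimes\nu$, and $P_n$ for the empirical law of $n$ i.i.d. samples from $P$. Logarithms are natural. For a dependence measure $F$, including Shannon's $I$, we use $F(P)$ and $F(X;Y)$ interchangeably. Joint laws on finite sets are identified with matrices. $\Pi(\mu)$ is the set of symmetric nonnegative matrices with row sums $\mu$, which we call *self-couplings*. The *cut norm* of a signed measure $\Delta$ is
$$\|\Delta\|_\square=\sup_{u,v}\int u(x)v(y)\,\mathrm d\Delta(x,y),$$
where $u,v$ range over measurable functions with values in $\{-1,1\}$. Finally, $c(u,v)=\frac12\|u-v\|^2$ for vectors $u,v$, and $B$ denotes a fair bit.

### 2.2 Variational Estimation and Self-Consistency

MINE (Belghazi et al., 2018) is based on the following representation (Donsker & Varadhan, 1975).

**Lemma 1 (Donsker–Varadhan).** $I(X;Y)=\sup_T\{\mathbb E_P[T]-\log\mathbb E_Q[e^T]\}$, *where $T$ ranges over bounded measurable functions.*

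We formalize the tests of Song & Ermon (2020) as follows.

**Definition 1.** A real-valued function $F$ of the law of a pair of finitely valued random variables is *self-consistent* if:

1. (Independence) $F(X;Y)=0$ whenever $X$ and $Y$ are independent.
2. (Data processing) $F(\varphi(X);\psi(Y))\le F(X;Y)$ for all functions $\varphi,\psi$.
3. (Additivity) $F([X_1,X_2];[Y_1,Y_2])=F(X_1;Y_1)+F(X_2;Y_2)$ whenever $(X_1,Y_1)$ is independent of $(X_2,Y_2)$.
4. (Normalization) $F(B;B)=\log2$.

The last condition fixes the scale and excludes $F\equiv0$. The original tests ask for additivity only over identically distributed pairs. They also ask that appending $\varphi(X)$ to $X$ and $\psi(Y)$ to $Y$ change nothing, which follows from condition 2 applied in both directions. Conditions 1–3 imply data processing for randomized maps, since a finite channel is a function of its input and of independent, finitely valued noise.

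**Definition 2.** $N_F(k,m,\varepsilon)$ is the least $n$ for which some estimator, given $n$ i.i.d. samples from any law $P$ on $[k]\times[m]$, is within $\varepsilon$ of $F(P)$ with probability at least $3/4$. It is $\infty$ if there is no such $n$.

Definition 1 is essentially the classical case of the axioms for a "mutual information" in Rubboli et al. (2026). Many additive and monotone measures are known (Beigi & Gohari, 2015; Lapidoth & Pfister, 2016), but these properties do not imply estimability. The Gács–Körner common information falls from $\log2$ to $0$ when a shared bit is subjected to arbitrarily weak noise. The measure $\log(1+\chi^2(P\|Q))$ equals $\log 2$ for $X=Y\sim\mathrm{Bernoulli}(t)$, however small $t>0$ is. These jumps make $N_F(2,2,1/10)$ infinite in both cases.

Several more tractable proposals give up data processing, including the Wasserstein dependency measure (Ozair et al., 2019), $\mathcal V$-information (Xu et al., 2020) and sliced MI (Goldfeld & Greenewald, 2021). Kong (2026) shows that a nonzero measure obeying data processing across all alphabet sizes cannot have an unbiased fixed-sample estimator on every alphabet. McAllester & Stratos (2020) show that distribution-free lower confidence bounds on MI are $O(\log n)$. Neither result determines the best possible $N_F$. Table 1 summarizes the comparison.

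**Table 1:** Self-consistent measures on $k\times k$ alphabets. The last two rows are proved here.

| Measure | Zero only under independence | Equals MI for Gaussians | $N_F(k,k,1/10)$ |
|---|---|---|---|
| Shannon MI | yes | yes | $\Theta(k^2/\log k)$ |
| Gács–Körner | no | no | $\infty$ |
| $\log(1+\chi^2)$ | yes | no | $\infty$ |
| $I_{\mathrm{SP}}$ | yes | yes | $O(k\log^4k)$ |
| any self-consistent $F$ | – | – | $\Omega(k)$ |

## 3 A Variational Bound with a Split Partition Function

A *critic* $\theta=(f,g,a,b)$ consists of bounded measurable feature maps $f:\mathcal X\to\mathbb R^D$ and $g:\mathcal Y\to\mathbb R^D$, with $D$ arbitrary, and bounded measurable real functions $a$ on $\mathcal X$ and $b$ on $\mathcal Y$. Its score is
$$T_\theta(x,y)=a(x)+b(y)-c(f(x),g(y)).$$
This is the usual separable critic $\langle f(x),g(y)\rangle$ plus one term in each variable. With $X,X'$ drawn independently from $\mu$, let
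$$Z_\mu(f,a)=\mathbb E\big[e^{a(X)+a(X')-c(f(X),f(X'))}\big].$$
We replace the partition function $\mathbb E_Q[e^{T_\theta}]$ of MINE by the geometric mean of two such terms:
$$J_P(\theta):=\mathbb E_P[T_\theta]-\tfrac12\log Z_\mu(f,a)-\tfrac12\log Z_\nu(g,b),\qquad I_{\mathrm{SP}}(P):=\sup_\theta J_P(\theta).\tag{1}$$

The objective has close relatives. With $a=b=0$ and features on a sphere, $-J_P$ is a weighting of the alignment and uniformity losses of Wang & Isola (2020). Optimizing over $a$ and $b$ produces the entropic self-transport terms of the Sinkhorn divergence, whose nonnegativity also rests on a positive definite kernel (Feydy et al., 2019). Our contribution concerns the supremum over all features, viewed as a function of $P$.

### 3.1 A convex program over self-couplings

**Theorem 1.** *For every law $P$ on finite alphabets,*
$$I_{\mathrm{SP}}(P)=\min\left\{\frac{I(K)+I(L)}2\;:\;K\in\Pi(\mu),\ L\in\Pi(\nu),\ \begin{pmatrix}K&P\\P^\top&L\end{pmatrix}\succeq0\right\}.\tag{2}$$

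All proofs are in Appendix A. The constraint says that each correlation between a function of $X$ and a function of $Y$ must be matched by correlations of those functions with their own replicas under $K$ and $L$. The bound is the least average information that such replicas can carry. Since the marginals are fixed, (2) has a convex objective, linear constraints and one linear matrix inequality.

### 3.2 Self-consistency and tightness

**Theorem 2.** *For arbitrary random variables, $I_{\mathrm{SP}}$ is symmetric in $X$ and $Y$, satisfies the four conditions of Definition 1, and obeys*
$$\tfrac12\|P-Q\|_\square^2\le I_{\mathrm{SP}}(X;Y)\le I(X;Y).$$
*In particular, it vanishes if and only if $X$ and $Y$ are independent.*

**Theorem 3.** *$I_{\mathrm{SP}}(X;Y)=I(X;Y)$ in each of the following cases.*

1. *$Y$ is a finitely valued function of $X$.*
2. *$X$ and $Y$ have the same law $\lambda$ on $\mathbb R^D$, with finite second moment, and $\frac{\mathrm dP}{\mathrm dQ}(x,y)=e^{\alpha(x)+\alpha(y)-c(x,y)}$ for some $\alpha\in L^1(\lambda)$.*
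3. *$(X,Y)$ is jointly Gaussian with nonsingular covariance, or $Y$ is a fair bit $X$ sent through a binary symmetric channel.*

By Theorem 2, equality is preserved under independent products and under measurably invertible transformations of either variable. It therefore holds on the Cubic benchmark as well as the Gaussian one.

## 4 Near-Linear Estimation via Clipped Critics

Alphabets are finite from here on. Define
$$S(P)=\sum_x\sqrt{\mu(x)}+\sum_y\sqrt{\nu(y)}.$$
On $[k]\times[m]$ we have $S(P)^2\le2(k+m)$, and $S(P)$ is smaller when the marginals are concentrated.

For $\tau>0$, let $I^\tau_{\mathrm{SP}}$ be the supremum in (1) over critics with $\|f(x)\|^2=\|g(y)\|^2=\tau$ for all $x,y$. As in the SMILE estimator of Song & Ermon (2020), $\tau$ trades bias against fluctuation. Here it limits distances between features, and both sides of the trade-off can be bounded uniformly over critics.

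**Theorem 4 (Bias).** *For all $s,\tau>0$,*
$$0\le I_{\mathrm{SP}}(P)-I^\tau_{\mathrm{SP}}(P)\le\frac{s^2}{2\tau}+\frac12S(P)e^{-s/2}.$$

**Theorem 5 (Stability).** *For all laws $P,P'$ on the same alphabets,*
$$|I^\tau_{\mathrm{SP}}(P)-I^\tau_{\mathrm{SP}}(P')|\le4\tau\|P-P'\|_\square.$$

Theorem 4 uses the truncation of Euclidean distances by a Gaussian kernel (Schoenberg, 1938; Mendel & Naor, 2004). Theorem 5 uses Grothendieck's inequality, as Srebro & Shraibman (2005) and Guédon & Vershynin (2016) do for other problems on sparsely sampled matrices. Optimizing $\tau$ gives a continuity bound for the unclipped measure.

**Corollary 1.** *For all $P,P'$ and $s>0$,*
$$I_{\mathrm{SP}}(P)-I_{\mathrm{SP}}(P')\le s\sqrt{8\|P-P'\|_\square}+\tfrac12S(P)e^{-s/2}.$$

Our estimator is $\hat I_{\mathrm{SP}}:=I_{\mathrm{SP}}(P_n)$, the value of (2) on the empirical table. It has no tuning parameter.

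**Theorem 6.** *For every $P$ and $n\ge2$, with $S=S(P)$,*
$$\mathbb E\big|\hat I_{\mathrm{SP}}-I_{\mathrm{SP}}(P)\big|\le4\Big(\frac{S^2}n\Big)^{1/4}\log n+\Big(\frac{S^2}n\Big)^{1/2}.\tag{3}$$
*Consequently there is a universal constant $C$ such that, for $k,m\ge2$ and $0<\varepsilon\le1$,*
$$N_{I_{\mathrm{SP}}}(k,m,\varepsilon)\le C\,\frac{k+m}{\varepsilon^4}\log^4\frac{k+m}\varepsilon.$$

Thus $\hat I_{\mathrm{SP}}$ passes the tests with near-linearly many samples. The data processing test holds exactly on every sample, by Theorem 2 applied to $P_n$. In the independence and additivity tests, the expected violation is at most three times the right side of (3), with $S$ taken for the largest pair involved. Whenever $I_{\mathrm{SP}}(P)=I(P)$, the same bound applies to the estimation of Shannon MI itself.

For comparison, maximizing the MINE objective over all critics on the empirical table returns $I(P_n)$. For independent uniform variables on $[k]$ and $n/k\to\infty$, this is at least $\log(k^2/n)-o(1)$ with high probability, because the empirical joint entropy is at most $\log n$. That estimator therefore fails the independence test until $n$ is of order $k^2$.

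## 5 Limitations of Self-Consistent Measures

### 5.1 Every self-consistent measure needs near-linearly many samples

The next result assumes no continuity, symmetry or variational form.

**Theorem 7.** *Let $F$ be self-consistent, $k,m\ge2$ and $0<\varepsilon\le1/10$. Then*
$$N_F(k,m,\varepsilon)>\frac12\Big\lfloor\frac{\min(k,m)}2\Big\rfloor\qquad\text{and}\qquad N_F(k,m,\varepsilon)\ge\gamma_F\,\frac{k+m}{\log(k+m)},$$
*where $\gamma_F>0$ depends only on $F$.*

The first bound is a standard hidden-partition argument, and it also applies to estimators that target no population quantity. Below this sample size, no statistic separates independent pairs from pairs that share a fair bit. The second bound adapts the moment matching method of Wu & Yang (2016; 2019) to a functional about which only the axioms are known.

Together, Theorems 6 and 7 answer our question. At constant accuracy, the cheapest self-consistent measure costs $k+m$ samples up to logarithmic factors.

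### 5.2 Self-consistency does not imply accuracy

The saving has a price: $I_{\mathrm{SP}}$ can miss dependence that is spread over very many weak correlations.

**Theorem 8.** *If $\rho$ is the maximal correlation of $X$ and $Y$, then $I_{\mathrm{SP}}(X;Y)\le\frac\rho2\,(H(X)+H(Y))$. There is a sequence of finite laws along which $I\to\infty$ and $I_{\mathrm{SP}}\to0$.*

## 6 Discussion

The three self-consistency properties can be met exactly by a variational lower bound, at a sample cost governed by the sum of the alphabet sizes. The cost of MI is governed by their product. This supports the suggestion of Song & Ermon (2020) to consider other measures of information. Theorem 8 also shows a limit of the evaluation protocol: a measure can satisfy all three properties, be exact on both benchmarks, and still be arbitrarily far from MI.

Our guarantees concern the global optimum of (1). We report no experiments and make no claim about training neural critics. On raw images even a linear dependence on the alphabet size is prohibitive, and by Theorem 7 every self-consistent measure needs assumptions on the distribution there. We have not determined the optimal logarithmic factors or the optimal dependence on $\varepsilon$.

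## A Proofs

### A.1 Proofs in Section 3

The Gaussian kernel is positive definite, so there is a map $\Phi$ from $\mathbb R^D$ to the unit sphere of a real Hilbert space with $\langle\Phi(u),\Phi(v)\rangle=e^{-c(u,v)}$. Hence
$$Z_\mu(f,a)=\big\|\mathbb E_\mu[e^{a}\,\Phi(f)]\big\|^2.\tag{4}$$
For $\mu$ on a finite set, define the entropic self-transport cost
$$\Psi_\mu(f)=\min_{K\in\Pi(\mu)}\big\{I(K)+\mathbb E_K\,c(f(X),f(X'))\big\}.$$
We need its standard dual form (see Feydy et al., 2019), together with a bound on the optimizer.

**Lemma 2.** *$\Psi_\mu(f)=\max_a\{2\mathbb E_\mu[a]-\log Z_\mu(f,a)\}$. Some maximizer satisfies $Z_\mu(f,a)=1$ and $\mu(x)e^{a(x)}\le\sqrt{\mu(x)}$ for all $x$.*

*Proof.* We may restrict to the support of $\mu$. Apply Lemma 1 to $K\in\Pi(\mu)$ with the function $a(x)+a(x')-c(f(x),f(x'))$. This gives
$$I(K)+\mathbb E_Kc\ge2\mathbb E_\mu[a]-\log Z_\mu(f,a)\quad\text{for all }K,a.$$
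Keeping only the diagonal terms of $Z_\mu$,
$$2\mathbb E_\mu[a]-Z_\mu(f,a)\le\sum_x\big(2\mu(x)a(x)-\mu(x)^2e^{2a(x)}\big).$$
The right side tends to $-\infty$ as $\|a\|\to\infty$, so the left side has a maximizer $a$. Its first-order conditions say that the symmetric matrix
$$K_a(x,x')=\mu(x)\mu(x')e^{a(x)+a(x')-c(f(x),f(x'))}$$
has row sums $\mu$. Thus $K_a\in\Pi(\mu)$, $Z_\mu(f,a)=1$, and $I(K_a)+\mathbb E_{K_a}c=2\mathbb E_\mu[a]$, which proves the duality. The last claim is the inequality $K_a(x,x)\le\mu(x)$. ∎

By Lemma 2, on finite alphabets,
$$V_P(f,g):=\sup_{a,b}J_P(f,g,a,b)=\tfrac12\Psi_\mu(f)+\tfrac12\Psi_\nu(g)-\mathbb E_P\,c(f(X),g(Y)).\tag{5}$$

**Proof of Theorem 1.** Let $M(K,L)$ be the block matrix in (2), and let $\Gamma$ be the Gram matrix of the vectors $(f(x))_x$ and $(-g(y))_y$. The squared norms cancel in the following expression:
$$\tfrac12\mathbb E_Kc(f(X),f(X'))+\tfrac12\mathbb E_Lc(g(Y),g(Y'))-\mathbb E_Pc(f(X),g(Y))=-\tfrac12\operatorname{tr}\big(\Gamma M(K,L)\big).$$
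Every positive semidefinite $\Gamma$ arises in this way, so (5) gives
$$I_{\mathrm{SP}}(P)=\sup_{\Gamma\succeq0}\ \min_{K,L}\ \tfrac12\big\{I(K)+I(L)-\operatorname{tr}(\Gamma M(K,L))\big\}.$$
The expression is affine in $\Gamma$. It is continuous and convex in $(K,L)$ on the compact convex set $\Pi(\mu)\times\Pi(\nu)$. By the minimax theorem (Sion, 1958) we may exchange the two operations. The supremum over $\Gamma$ is then $\frac12(I(K)+I(L))$ if $M(K,L)\succeq0$, and $+\infty$ otherwise.

The feasible set is compact. It contains $(\operatorname{diag}\mu,\operatorname{diag}\nu)$, for which the quadratic form of $M$ at $(u,v)$ is $\mathbb E_P(u(X)+v(Y))^2$. So the minimum is attained. ∎

**Proof of Theorem 2.** Symmetry is immediate, and the zero critic gives $I_{\mathrm{SP}}\ge0$.

*Upper bound and independence.* By (4) and Cauchy–Schwarz,
$$\mathbb E_Q[e^{T_\theta}]=\big\langle\mathbb E_\mu[e^a\Phi(f)],\,\mathbb E_\nu[e^b\Phi(g)]\big\rangle\le\sqrt{Z_\mu(f,a)Z_\nu(g,b)}.$$
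Lemma 1 now gives $J_P(\theta)\le I(X;Y)$.

*Data processing.* Composing a critic for $(\varphi(X),\psi(Y))$ with $\varphi$ and $\psi$ gives a critic for $(X,Y)$ with the same value.

*Superadditivity.* Given critics for two independent pairs, concatenate their features and add their scalar terms. The scores add and the partition functions multiply, so the values add.

*Subadditivity.* Suppose first that the alphabets are finite. Let $(K_i,L_i)$ be optimal in (2) for the law $P^{(i)}$ of $(X_i,Y_i)$, with block matrix $M_i\succeq0$. The principal submatrix of $M_1\otimes M_2$ indexed by $(\mathcal X_1\times\mathcal X_2)\sqcup(\mathcal Y_1\times\mathcal Y_2)$ is
$$\begin{pmatrix}K_1\otimes K_2&P^{(1)}\otimes P^{(2)}\\(P^{(1)}\otimes P^{(2)})^\top&L_1\otimes L_2\end{pmatrix},$$
so this matrix is positive semidefinite. Hence $(K_1\otimes K_2,L_1\otimes L_2)$ is feasible for the product law, with objective $I_{\mathrm{SP}}(P^{(1)})+I_{\mathrm{SP}}(P^{(2)})$.

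For general variables, fix a critic $\theta$ for the product. Rectangles generate the product $\sigma$-algebra. Therefore $\theta$ is a limit in probability of uniformly bounded critics $\theta_j$, each of which depends only on finite quantizations of $X_1,X_2,Y_1,Y_2$. By the finite case and data processing,
$$J(\theta_j)\le I_{\mathrm{SP}}(X_1;Y_1)+I_{\mathrm{SP}}(X_2;Y_2).$$
Bounded convergence gives $J(\theta_j)\to J(\theta)$.

*Normalization.* Let $X=Y$ have finite support and law $\nu$. Take $f(y)=g(y)=te_y$ with $(e_y)$ orthonormal, and $a=b=-\frac12\log\nu$ on the support. Then $\mathbb E_P[T_\theta]=H(Y)$, and both partition functions tend to $1$ as $t\to\infty$. With the upper bound, this gives
$$I_{\mathrm{SP}}(Y;Y)=H(Y).\tag{6}$$

*Lower bound.* By data processing it suffices to prove $I_{\mathrm{SP}}(X;Y)\ge\frac12\operatorname{Cov}(X,Y)^2$ for $X,Y\in\{-1,1\}$. Let $(K,L)$ be optimal in (2). Evaluating the quadratic form at $u(x)=x-\mathbb EX$ and $v(y)=\pm(y-\mathbb EY)$ gives
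$$2|\operatorname{Cov}(X,Y)|\le\operatorname{Cov}_K(X,X')+\operatorname{Cov}_L(Y,Y').$$
By Pinsker's inequality, $\operatorname{Cov}_K(X,X')\le\|K-\mu\otimes\mu\|_1\le\sqrt{2I(K)}$, and likewise for $L$. The right side is therefore at most $2\sqrt{I(K)+I(L)}=2\sqrt{2I_{\mathrm{SP}}(X;Y)}$. ∎

**Proof of Theorem 3.** Only $I_{\mathrm{SP}}\ge I$ needs proof. Case 1 follows from data processing and (6).

In case 2, let $A_R=\{x:\|x\|\le R,\ |\alpha(x)|\le R\}$. Use the critic
$$f(x)=g(x)=x\mathbf 1_{A_R}(x),\qquad a=b=\alpha\mathbf 1_{A_R}.$$
As $R\to\infty$ its score converges to $\log\frac{\mathrm dP}{\mathrm dQ}$ and is dominated by $|\alpha(x)|+|\alpha(y)|+\|x\|^2+\|y\|^2$. So $\mathbb E_P[T_\theta]\to I(X;Y)$. Splitting the expectation in (4) over $A_R$ and its complement gives
$$\sqrt{Z_\lambda(f,a)}\le\sqrt{P(A_R\times A_R)}+\lambda(A_R^c)\le1+\lambda(A_R^c)\to1.$$
Hence $\liminf_RJ_P(\theta)\ge I(X;Y)$.

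In case 3, canonical coordinates and additivity reduce the Gaussian claim to a standard scalar pair with correlation $\rho\in(0,1)$. Its log density ratio is
$$\frac{\rho xy}{1-\rho^2}-\frac{\rho^2(x^2+y^2)}{2(1-\rho^2)}-\frac12\log(1-\rho^2).$$
Multiplying both variables by $\sqrt{\rho/(1-\rho^2)}$ puts it in case 2. For uniform signs with correlation $\rho\in(0,1)$, the density ratio is $1+\rho xy=\sqrt{1-\rho^2}\,e^{xy\operatorname{artanh}\rho}$, and we multiply both variables by $\sqrt{\operatorname{artanh}\rho}$. A negative correlation is removed by a sign flip. The values $\rho=0$ and $\rho=1$ are covered by independence and case 1. ∎

### A.2 Proofs in Section 4

**Proof of Theorem 4.** The first inequality is clear. For the second, fix $f,g$ and set
$$\tilde f=\sqrt\tau\,\Phi(f/\sqrt\tau),\qquad\tilde g=\sqrt\tau\,\Phi(g/\sqrt\tau).$$
These finitely many vectors have squared norm $\tau$ and span a finite-dimensional space, so they are admissible for $I^\tau_{\mathrm{SP}}$. If two of the original features have cost $t$, their images have cost $h(t)=\tau(1-e^{-t/\tau})$. The function $h$ is increasing and satisfies $t-t^2/(2\tau)\le h(t)\le t$. Therefore $h(t)\ge\min(t,s)-s^2/(2\tau)$, and
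$$e^{-h(t)}\le e^{s^2/(2\tau)}\,(e^{-t}+e^{-s}).$$

Let $a$ be the maximizer from Lemma 2 for the original features $f$, so that $\Psi_\mu(f)=2\mathbb E_\mu[a]$. Put $S_\mu=\sum_x\sqrt{\mu(x)}$. Then
$$Z_\mu(\tilde f,a)\le e^{s^2/(2\tau)}\Big(Z_\mu(f,a)+e^{-s}\big(\mathbb E_\mu[e^a]\big)^2\Big)\le e^{s^2/(2\tau)}\big(1+e^{-s}S_\mu^2\big).$$
Use this same $a$ in the dual formula for $\Psi_\mu(\tilde f)$. Since $\log(1+z^2)\le z$ for $z\ge0$,
$$\Psi_\mu(\tilde f)\ge\Psi_\mu(f)-\frac{s^2}{2\tau}-S_\mu e^{-s/2}.$$
The same argument applies to $g$ and $\nu$. Moreover $\mathbb E_Pc(\tilde f,\tilde g)\le\mathbb E_Pc(f,g)$, because $h(t)\le t$. By (5),
$$V_P(\tilde f,\tilde g)\ge V_P(f,g)-\frac{s^2}{2\tau}-\frac12S(P)e^{-s/2}.$$
Take the supremum over $f,g$. ∎

**Proof of Theorem 5.** Let $\delta=\|P-P'\|_\square$, and let $\mu',\nu'$ be the marginals of $P'$. Taking one sign function constant shows that $\|\mu-\mu'\|_1\le\delta$ and $\|\nu-\nu'\|_1\le\delta$. Fix features of squared norm $\tau$. All costs between them lie in $[0,2\tau]$.

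A maximal coupling gives a channel that maps $\mu$ to $\mu'$ and changes its input with probability at most $\delta/2$. Given $(X,X')\sim K\in\Pi(\mu)$, apply this channel independently to both coordinates. The resulting law $K'$ lies in $\Pi(\mu')$, and $I(K')\le I(K)$ by data processing for Shannon MI. The pair changes with probability at most $\delta$, so the expected cost rises by at most $2\tau\delta$. Exchanging the roles of $\mu$ and $\mu'$, we obtain
$$|\Psi_\mu(f)-\Psi_{\mu'}(f)|\le2\tau\delta,\qquad\text{and likewise}\qquad|\Psi_\nu(g)-\Psi_{\nu'}(g)|\le2\tau\delta.$$

Grothendieck's inequality states that $|\sum_{x,y}\Delta(x,y)\langle u_x,v_y\rangle|\le K_G\|\Delta\|_\square$ for every real matrix $\Delta$ and all unit vectors $u_x,v_y$, where $K_G<2$ (Krivine, 1979). Since $c(f(x),g(y))=\tau-\langle f(x),g(y)\rangle$, it gives
$$|\mathbb E_Pc(f,g)-\mathbb E_{P'}c(f,g)|\le2\tau\delta.$$
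By (5), $|V_P(f,g)-V_{P'}(f,g)|\le4\tau\delta$ for all admissible features. ∎

**Proof of Corollary 1.** We may assume $\delta=\|P-P'\|_\square>0$. Theorems 4 and 5, together with $I^\tau_{\mathrm{SP}}(P')\le I_{\mathrm{SP}}(P')$, give
$$I_{\mathrm{SP}}(P)-I_{\mathrm{SP}}(P')\le\frac{s^2}{2\tau}+4\tau\delta+\frac12S(P)e^{-s/2}.$$
Choose $\tau=s/\sqrt{8\delta}$. ∎

**Proof of Theorem 6.** Let $\xi_1,\dots,\xi_n$ be independent uniform signs. For $u,v\in\{-1,1\}$ we have $uv=|u+v|-1$. We use symmetrization and then the contraction principle, by which a 1-Lipschitz function applied to each term does not increase the expected supremum of a Rademacher sum (Ledoux & Talagrand, 1991). This gives
$$\begin{aligned}\mathbb E\|P_n-P\|_\square&\le\frac2n\,\mathbb E\sup_{u,v}\sum_i\xi_i\,|u(X_i)+v(Y_i)|\le\frac2n\,\mathbb E\sup_{u,v}\sum_i\xi_i\big(u(X_i)+v(Y_i)\big)\\&=\frac2n\sum_x\mathbb E\Big|\sum_{i:X_i=x}\xi_i\Big|+\frac2n\sum_y\mathbb E\Big|\sum_{i:Y_i=y}\xi_i\Big|\le\frac{2S}{\sqrt n}.\end{aligned}$$
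The last step uses that the inner sums have second moments $n\mu(x)$ and $n\nu(y)$.

Corollary 1, applied in both directions with $s=\log n$, gives
$$|I_{\mathrm{SP}}(P_n)-I_{\mathrm{SP}}(P)|\le\sqrt{8\|P_n-P\|_\square}\,\log n+\frac{S+S(P_n)}{2\sqrt n}.$$
Take expectations. Jensen's inequality gives $\mathbb E\,S(P_n)\le S$ and bounds the mean of the first term by $4(S^2/n)^{1/4}\log n$. This proves (3).

Finally, $S^2\le2(k+m)$. For a large enough universal $C$, the stated sample size makes (3) at most $\varepsilon/4$, and Markov's inequality completes the proof. ∎

### A.3 Proofs in Section 5

**Proof of Theorem 7.** It suffices to treat $\varepsilon=1/10$. By data processing, $F$ is unchanged by injective relabeling. Hence $N_F$ is nondecreasing in $k$ and $m$.

**First bound.** Let $j=\lfloor\min(k,m)/2\rfloor$ and use the alphabet $[j]\times\{-1,1\}$ on both sides. For $\sigma,\sigma'\in\{-1,1\}^j$, define
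$$P_{\sigma,\sigma'}\big((u,s),(v,t)\big)=\frac{1+st\,\sigma_u\sigma'_v}{4j^2}.$$
Under this law $s\sigma_u=t\sigma'_v$ is a shared fair bit, so $F(P_{\sigma,\sigma'})\ge\log2$. The uniform law has $F=0$.

Draw $\sigma,\sigma'$ uniformly and then draw $n\le j/2$ samples. The pairs $(u_i,v_i)$ are i.i.d. uniform edges of a bipartite multigraph, independent of $\sigma,\sigma'$. If this multigraph is a forest, the products $\sigma_{u_i}\sigma'_{v_i}$ are independent uniform signs. The sample then has the same conditional law as a sample from the uniform distribution.

A cycle of length $2r$, including a double edge when $r=1$, requires $2r$ independent coincidences among $2r$ distinct samples, each of probability $1/j$. A cycle therefore occurs with probability at most $\sum_{r\ge1}(n/j)^{2r}\le1/3$. So the two laws of the sample are within total variation $1/3$. An estimator as in Definition 2, thresholded at $1/3$, would force their distance to be at least $1/2$. Hence $N_F(k,m,1/10)>j/2$.

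**Second bound.** We show that $N_F(2,m,1/10)\ge\gamma\,m/\log m$ for some $\gamma>0$ and all large $m$. The same argument with the variables exchanged handles large $k$. The finitely many remaining sizes are covered by $N_F\ge1$.

*Step 1: estimability gives continuity.* Let $N_0=N_F(2,3,1/10)$. If $N_0=\infty$ there is nothing to prove. Otherwise put $\eta=1/(5N_0)$. If two laws on a $2\times3$ alphabet are within total variation $2\eta$, their $N_0$-fold products are within $2/5<1/2$. Their values of $F$ then differ by at most $1/5$, since otherwise the estimator would distinguish them.

*Step 2: two weight distributions.* Set $d=\lceil2\log_2m\rceil$, $\beta=d/(8e)$ and $\alpha=\eta\beta/d^2$. For $h\in\{0,1\}$ and $0\le j<d$, let
$$z_{h,j}=\alpha+\beta\sin^2\frac{\pi(j+h/2)}d.$$
For $0\le r<d$, the sum $\sum_jz_{h,j}^r$ does not depend on $h$, because summing over $j$ removes every nonconstant Fourier mode. The identities
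$$\sum_{j=1}^{d-1}\csc^2\frac{\pi j}d=\frac{d^2-1}3,\qquad\sum_{j=0}^{d-1}\csc^2\frac{\pi(j+1/2)}d=d^2$$
give
$$1\le\sum_j\frac\alpha{z_{0,j}}\le1+\frac\eta3,\qquad\sum_j\frac\alpha{z_{1,j}}\le\eta.$$

Let the law of $W_h$ put mass $\alpha^2/(2z_{h,j}^2)$ at $z_{h,j}$ for each $j$, and the remaining mass at $0$. The listed masses sum to at most $1$, since $z_{h,j}\ge\alpha$. For $r\ge1$ we have $\mathbb EW_h^r=\frac{\alpha^2}2\sum_jz_{h,j}^{r-2}$. Writing $w_h=\mathbb EW_h$, it follows that $0\le W_h\le2\beta$ and
$$w_0\ge\frac\alpha2,\qquad w_1\le\frac{\eta\alpha}2,\qquad\mathbb EW_h^2=\frac{\alpha^2d}2,\qquad\mathbb EW_0^r=\mathbb EW_1^r\quad(2\le r\le d+1).\tag{7}$$

*Step 3: two priors on which $F$ differs.* Under prior $h$, independently for each $y\in[m]$, draw a label $\ell_y\in\{0,1,*\}$ with probabilities $(\frac14,\frac14,\frac12)$. Then draw a weight $\omega_y$, distributed as $W_h$ if $\ell_y\ne*$ and as $W_{1-h}$ if $\ell_y=*$. For $x\in\{0,1\}$ define
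$$\Lambda(x,y)=\begin{cases}\omega_y\mathbf 1\{x=\ell_y\},&\ell_y\ne*,\\\omega_y/2,&\ell_y=*.\end{cases}$$
Let $P=\Lambda/|\Lambda|$, where $|\Lambda|=\sum_y\omega_y$, and choose $P$ arbitrarily if $|\Lambda|=0$. When $|\Lambda|>0$, the conditional law of $X$ given $Y$ depends only on $\ell_Y$. So $Y$ can be regenerated from $\ell_Y$ by a channel, and $F(P)=F(X;\ell_Y)$.

The total weights of the three labels have means $mw_h/4$, $mw_h/4$ and $mw_{1-h}/2$. These means sum to at least $m\alpha/4$. Each variance is at most $m\alpha^2d/2=o(m^2\alpha^2)$, and $w_1/(w_0+w_1)\le\eta$. By Chebyshev's inequality, the following hold with probability $1-o(1)$ as $m\to\infty$:

- $|\Lambda|\ge m\alpha/5$.
- The law of $(X,\ell_Y)$ is within total variation $2\eta$ of the law of $(B,B)$ if $h=0$, and of the law of $(B,*)$ if $h=1$.

On this event, Step 1 gives $F(P)\ge\log2-1/5$ under prior $0$ and $F(P)\le1/5$ under prior $1$. An estimate with error at most $1/10$ is above $1/3$ in the first case and below $1/3$ in the second.

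*Step 4: the priors are indistinguishable.* Observe independent counts with laws $\mathrm{Poisson}(\Lambda(x,y))$. Under either prior the $m$ columns of counts are i.i.d. Let $p_h(i)=\mathbb E[e^{-W_h}W_h^i/i!]$. Let $G_i$ be the equal mixture of the point masses at $(i,0)$ and $(0,i)$, and let $G_i'$ be the law of a fair binomial split of $i$. Under prior $h$, one column has law
$$\frac12\sum_{i\ge0}\big(p_h(i)\,G_i+p_{1-h}(i)\,G'_i\big).$$
Since $G_0=G_0'$ and $G_1=G_1'$, the total variation between the two column laws is at most $\sum_{i\ge2}|p_0(i)-p_1(i)|$. Expand the exponentials. Only moments of order at least $2$ appear, and by (7) those of order at most $d+1$ cancel. Thus
$$\sum_{i\ge2}|p_0(i)-p_1(i)|\le\sum_{r>d}\ \sum_{i+l=r}\frac{(2\beta)^r}{i!\,l!}=\sum_{r>d}\frac{(4\beta)^r}{r!}\le\sum_{r>d}\Big(\frac{4e\beta}d\Big)^r=2^{-d}.$$
The laws of the full count tables are therefore within total variation $m2^{-d}\le1/m$.

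Suppose an estimator as in Definition 2 uses $n\le m\alpha/10$ samples. With probability $1-o(1)$ the total count is at least $n$. Given $\Lambda$ and the total count, the observed points in random order are i.i.d. from $P$. Give the first $n$ of them to the estimator and threshold its output at $1/3$. By Step 3, this identifies each prior with probability at least $3/4-o(1)$, which contradicts the total variation bound for large $m$. Hence
$$N_F(2,m,1/10)>\frac{m\alpha}{10}=\frac{\eta\,m}{80e\,\lceil2\log_2m\rceil}.\qquad∎$$

**Proof of Theorem 8.** Take $K=\rho\operatorname{diag}\mu+(1-\rho)\mu\mu^\top$ and $L=\rho\operatorname{diag}\nu+(1-\rho)\nu\nu^\top$. The quadratic form in (2), evaluated at functions $u(X)$ and $v(Y)$, equals
$$\rho\,(\operatorname{Var}u+\operatorname{Var}v)+2\operatorname{Cov}(u,v)+(\mathbb Eu+\mathbb Ev)^2.$$
This is nonnegative because $|\operatorname{Cov}(u,v)|\le\rho\sqrt{\operatorname{Var}u\operatorname{Var}v}$. Convexity of KL divergence gives $I(K)\le\rho H(X)$ and $I(L)\le\rho H(Y)$, which proves the inequality.

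For the example, let $(X,Y)$ be a uniform incident point–line pair in a projective plane of prime order $q$. Both marginals are uniform on $k=q^2+q+1$ symbols, and $I(X;Y)=\log\frac k{q+1}\ge\log q$. The incidence matrix $A$ satisfies $AA^\top=q\,\mathrm{Id}+\mathbf 1\mathbf 1^\top$, so $\rho=\sqrt q/(q+1)$. Therefore $I_{\mathrm{SP}}(X;Y)\le q^{-1/2}\log k$, which tends to $0$ as $q\to\infty$. ∎
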